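\documentclass[11pt]{article}

\usepackage{fullpage,times,url,bm}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathtools}
\usepackage[square,numbers]{natbib}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Exp}{\operatorname*{\mathbb{E}}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
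\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\p}[1]{\left(#1\right)}
\newcommand{\pcc}[1]{\left[#1\right]}
\newcommand{\abs}[1]{\left|#1\right|}
\DeclareMathOperator{\ip}{IP}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Separating the Dimension from the Accuracy:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Safran, Reichman and Valiant showed that depth 3 neural networks can be exponentially smaller than depth 2 networks with exponentially bounded weights, even when the target is $\Ocal(1)$-Lipschitz, the inputs lie in the unit ball, and the accuracy is constant. We give an elementary proof of their theorem in which the lower bound takes about a page. We choose the packing in their construction so that the two halves of the input are independent. A neuron sees each half through one linear projection, whose conditional density is $\Ocal(d)$. The orthogonality of the Hadamard matrix then shows that the neuron is almost uncorrelated with the target. No random self-reduction, Rademacher complexity or circuit lower bound is needed. The argument covers every measurable activation of polynomial growth, and raises the squared error in the lower bound from $1/400$ to any constant below $1/4$, which is optimal.
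\end{abstract}

\section{Introduction}

Since the work of \citet{eldan2016power}, it has been known that a second hidden layer can reduce the width of a neural network exponentially. In the early examples, however, the Lipschitz constant, the radius of the domain or the inverse accuracy grew with the dimension. \citet{safran2019depth} asked whether a superpolynomial gap remains when all three are constant. \citet{srv} answered this question as follows.

\begin{theorem}[Informal version of Thm.~\ref{thm:main}]
There are distributions on the unit ball of $\reals^{4d}$ and $\Ocal(1)$-Lipschitz functions $f_d$ with two properties, for all standard activations.
\begin{itemize}
\item A depth 2 network needs width or weights exponential in $d$ to reach a small constant $L_2$ error on $f_d$.
\item A depth 3 network with width and weights $\poly(d,1/\varepsilon)$ reaches error $\varepsilon$ on the entire support.
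\end{itemize}
\end{theorem}

Their target is the inner product mod 2 of two strings $\bx,\by\in\{0,1\}^d$. Each pair $(\bx,\by)$ is represented by a small cube. Extra coordinates hold a point $\bz_{\bx,\by}$ of a packing, which keeps the cubes a constant distance apart. Their lower bound is a chain of reductions. It removes the continuous noise, removes the extra coordinates, converts an average-case approximation into a worst-case one, and finally converts the network into a threshold circuit.

Two observations make these reductions unnecessary. First, the packing can be a product, $\bz_{\bx,\by}=(\bu_\bx,\bu_\by)$. Half of the coordinates then encode $\bx$ and the other half encode $\by$, so the extra coordinates need no separate treatment. Second, the noise helps. Every one-dimensional projection of a cube has a bounded density, and we can apply the Hadamard matrix to these densities directly. The activation then enters only through its magnitude. Table~\ref{tbl} compares the two proofs.

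\begin{table}[t]
\centering\small
\caption{The two proofs of the lower bound. Numbering follows the arXiv version of \citep{srv}.}
\label{tbl}
\begin{tabular}{l|l|l}
\toprule
 & \citet{srv} & This paper\\
\midrule
Extra coordinates & Rademacher complexity (Thm.~A.6) & Product packing\\
Average-case error & Random self-reduction (A.1--A.3) & Expanding a square\\
Activation & Simulation by thresholds (A.4, A.5) & A bound on $|\sigma|$\\
Source of hardness & Circuit lower bound \citep{hajnal1993threshold} & Orthogonality of Hadamard rows\\
\midrule
Squared error & $1/400$ & Any constant below $1/4$\\
Width, for weights $\le C$ & $\exp(\Omega(d))/\poly(C)$ & $2^{d/2}/\poly(d,C)$\\
\bottomrule
\end{tabular}
\end{table}

After listing our contributions and discussing earlier work, we give the construction and the main theorem in Sec.~\ref{sec:setting}. Sec.~\ref{sec:lb} contains the complete proof of the lower bound, and Sec.~\ref{sec:ub} treats the upper bound.

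\subsection*{Our contributions}

\begin{itemize}
\item We prove the lower bound of \citep{srv} from first principles (Thm.~\ref{thm:lb}). The only estimate is a correlation bound for a single ridge function (Lemma~\ref{lem:ridge}).
\item The proof gives more than the original statement. The error threshold is optimal, the exponent is explicit, and the activation needs no regularity beyond measurability and polynomial growth.
\item Together with the depth 3 network of \citep{srv}, whose short analysis we include (Thm.~\ref{thm:ub}), this gives the separation (Thm.~\ref{thm:main}). We also show how to keep the exact numerical constants of their packing (Proposition~\ref{prop:constants}), although the separation does not depend on them.
\end{itemize}

\subsection*{Related work}

\paragraph{Separating depth 2 from depth 3 in $L_2$.}
Earlier separations use Fourier analysis \citep{eldan2016power,venturi2022depth} or spherical harmonics \citep{daniely2017depth}, and a recent one uses Hermite expansions \citep{bortolotto2026depth}. Our outline resembles that of \citet{daniely2017depth}. He also works with two independent halves, regards a neuron as a function of one projection of each, and bounds correlations one neuron at a time. His target has a Lipschitz constant polynomial in $d$.

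\paragraph{Inner product mod 2 and Hadamard matrices.}
The matrix inequality in Step 2 below is the classical lemma of Lindsey. \citet{chor1988unbiased} used it to show that the inner product of two independent sources of high entropy is nearly unbiased, and Lemma~\ref{lem:ridge} is an instance of that principle. \citet{hajnal1993threshold} used it against threshold circuits, and Step 3 is a square-loss form of their discriminator lemma. For neural networks on finite domains, the closest results are those of \citet{martens2013representational}, of \citet{kurkova2018constructive} on perceptron networks and Hadamard matrices, and of \citet{malach2020hardness}. The last gives an average-case bound for a variant of the inner product on the Boolean hypercube, for Lipschitz activations. None of these concerns $\Ocal(1)$-Lipschitz targets on the unit ball. Bounds on the conditional density of one coordinate, as in Step 1, were used for a different purpose by \citet{vardi2020neural}.

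\paragraph{Progress since \citet{srv}.}
\citet{safran2026every} and \citet{zhu2026depth} remove the restriction on the weights for $1$-Lipschitz targets, on domains of exponential radius and of radius $\Theta(\sqrt d)$, respectively. Neither result implies the theorem on the unit ball, for which we know of no earlier proof other than the original. \citet{zhu2026depth} also show that no such separation holds on the unit ball if all coordinates are independent. Our distribution shows that two independent blocks of coordinates do allow one.

\section{Setting and Main Result}\label{sec:setting}

\subsection{Preliminaries and notation}

\paragraph{Notation and terminology.}
Norms and distances are Euclidean, and $B_r^n$ is the closed ball of radius $r$ about the origin of $\reals^n$. The uniform distribution on $A$ is $\Ucal(A)$, and $\round$ rounds each coordinate to the nearest integer. For $\bx,\by\in\{0,1\}^d$, put $\ip_d(\bx,\by)=\inner{\bx,\by}\bmod 2$. A \emph{ridge function} has the form $\bxi\mapsto\varphi(\inner{\bw,\bxi})$ with $\varphi:\reals\to\reals$ measurable. In particular, constants are ridge functions.

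\paragraph{Neural networks.}
A depth 2 $\sigma$-network of width $m\ge1$ is a function
\[
\Ncal(\bxi)=b_0+\sum_{i=1}^m v_i\,\sigma(\inner{\bw_i,\bxi}+b_i).
\]
A depth 3 network has two hidden layers followed by an affine output, and its width is that of the larger hidden layer. A bound on the weights applies to the absolute value of every scalar parameter, including the biases.

\subsection{Formal construction}\label{sec:construction}

Let $\eta\coloneqq 1/(12\sqrt d)$. Given points $\bz_{\bx,\by}\in\reals^{2d}$, the support and the target function of \citep{srv} are
\begin{align}
\Acal_{4d}&\coloneqq\bigcup_{\bx,\by\in\{0,1\}^d}\p{(\bz_{\bx,\by},\,3\eta\bx,\,3\eta\by)+[0,\eta]^{4d}},\label{eq:support}\\
f_d(\bz,\bp,\bq)&\coloneqq\ip_d\p{\round(3\sqrt d\,\bp),\,\round(3\sqrt d\,\bq)}.\nonumber
\end{align}
The cubes in Eq.~\eqref{eq:support} are disjoint and have equal volume, and $f_d$ equals $\ip_d(\bx,\by)$ on the cube indexed by $(\bx,\by)$.

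The points $\bz_{\bx,\by}$ are chosen as part of the proof. In \citep[Thm.~A.6]{srv} this is done by matching the pairs $(\bx,\by)$ at random to a packing. We instead take a maximal subset of $B^d_{1/2}$ with pairwise distances at least $1/4$. The balls of radius $1/4$ around its points cover $B^d_{1/2}$, so by comparing volumes it has at least $2^d$ points. Label $2^d$ of them arbitrarily as $\bu_\bx$, $\bx\in\{0,1\}^d$, and set
\[
\bz_{\bx,\by}\coloneqq(\bu_\bx,\bu_\by).
\]
After a fixed reordering of the coordinates, the cube indexed by $(\bx,\by)$ is $Q_\bx\times Q_\by$, where
\[
Q_\bx\coloneqq(\bu_\bx,3\eta\bx)+[0,\eta]^{2d}.
\]

Call a translate of $[0,\eta]^{2d}$ a \emph{cell} if it lies in $B^{2d}_{1/\sqrt2}$. Every point of $Q_\bx$ has squared norm at most $(\frac12+\frac1{12})^2+(\frac13)^2<\frac12$. So each $Q_\bx$ is a cell, and $\Acal_{4d}\subseteq B_1^{4d}$.

Distinct cells $Q_\bx,Q_{\bx'}$ are at distance at least $\frac14-\frac1{12}=\frac16$, as their first $d$ coordinates show. So $f_d$ is $6$-Lipschitz on $\Acal_{4d}$. It agrees there with $\min\{1,\,6\dist(\cdot,\Acal_{4d}\cap f_d^{-1}(0))\}$, which is $6$-Lipschitz on all of $\reals^{4d}$.

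\subsection{Assumptions}

\begin{assumption}[Lower bound]\label{asm:lb}
The activation $\sigma$ is measurable, and there are $C_\sigma,\alpha\ge0$ such that $|\sigma(t)|\le C_\sigma(1+|t|^{\alpha})$ for all $t\in\reals$.
\end{assumption}

This holds with $\alpha=1$ for the threshold and for every Lipschitz function, so it is weaker than Assumption~1 of \citep{srv}. It is also weaker than their more general Assumption~3, which adds bounds on total variation and Rademacher complexity.

\begin{assumption}[Upper bound]\label{asm:ub}
There is a constant $c_\sigma$ such that, for all $R\ge1$ and $\delta\in(0,1]$, every $1$-Lipschitz function $[-R,R]\to[0,1]$ is uniformly within $\delta$ of a depth 2 $\sigma$-network with width and weights at most $c_\sigma R/\delta$.
\end{assumption}

This is the part of Assumption~2 of \citep{srv} that we use. It goes back to \citep{eldan2016power} and covers the ReLU, threshold and sigmoid activations.

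\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Assumptions~\ref{asm:lb} and~\ref{asm:ub}. For every $d$, the set $\Acal_{4d}$ lies in the unit ball, $f_d$ is $6$-Lipschitz on it, and the following hold.
\begin{itemize}
\item For every $C>0$, a depth 2 $\sigma$-network $\Ncal$ with weights bounded by $C$ satisfies
\[
\Exp_{\bxi\sim\Ucal(\Acal_{4d})}\pcc{(f_d(\bxi)-\Ncal(\bxi))^2}>\frac15,
\]
unless its width is $\Omega\p{2^{d/2}/\poly(d,C)}$.
\item For every $\varepsilon>0$, some depth 3 $\sigma$-network with width and weights $\poly(d,1/\varepsilon)$ is within $\varepsilon$ of $f_d$ at every point of $\Acal_{4d}$.
\end{itemize}
The implied constants and polynomials depend only on $\sigma$.
\end{theorem}

The geometric claims were checked above, and the two items follow from Thms.~\ref{thm:lb} and~\ref{thm:ub}.

Our packing has radius $1/\sqrt2$ and separation $1/4$, whereas the one in \citep{srv} has radius $0.8$ and separation $0.4$. These numbers serve only to bound the support and the Lipschitz constant. For a reader who wants \citep[Thm.~2.1]{srv} with its numbers unchanged, Appendix~\ref{app:constants} supplies a second packing to which the same proof applies.

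\begin{proposition}\label{prop:constants}
For all sufficiently large $d$, the points $\bz_{\bx,\by}$ can be chosen in $B^{2d}_{0.8}$, with pairwise distances at least $0.4$, so that Thm.~\ref{thm:main} holds with $2^{d/50}$ in place of $2^{d/2}$.
\end{proposition}

\section{Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $\sigma$ satisfy Assumption~\ref{asm:lb}, and let $\gamma>0$. If a depth 2 $\sigma$-network $\Ncal$ of width $m$, with weights bounded by $C$, satisfies
\[
\Exp_{\bxi\sim\Ucal(\Acal_{4d})}\pcc{(f_d(\bxi)-\Ncal(\bxi))^2}\le\frac14-\gamma,
\]
then
\[
m=\Omega\p{\frac{\gamma\,2^{d/2}}{d^{2+\alpha/2}\,(C+1)^{1+\alpha}}},
\]
with an implied constant that depends only on $\sigma$.
\end{theorem}

The constant function $1/2$ has squared error exactly $1/4$, so this threshold cannot be raised. If $\sigma$ is bounded, the proof uses the bound $C$ only for the output layer.

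\subsection{Techniques, and proof of Thm.~\ref{thm:lb}}

We bound the density of a projected cell, deduce that one neuron has little correlation with the target, and sum over the neurons.

\subsubsection{Step 1: From a cell to a bounded density}

Put $I\coloneqq[-1/\sqrt2,1/\sqrt2]$ and $K\coloneqq12\sqrt2\,d$.

\begin{lemma}\label{lem:density}
If $X$ is uniform on a cell and $\bth\in\reals^{2d}$ is a unit vector, then $\inner{\bth,X}$ takes values in $I$ and has a density bounded by $K$.
\end{lemma}

\begin{proof}
The first claim holds since $\norm{X}\le1/\sqrt2$. For the second, pick $i$ with $|\theta_i|\ge1/\sqrt{2d}$. Given all coordinates of $X$ except the $i$th, $\inner{\bth,X}$ is uniform on an interval of length $|\theta_i|\eta\ge1/K$. Its density is therefore an average of densities bounded by $K$.
\end{proof}

\subsubsection{Step 2: From bounded densities to a single neuron}

\begin{lemma}\label{lem:ridge}
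Let $P_\bx$ and $Q_\by$ be cells, indexed by $\bx,\by\in\{0,1\}^k$. Draw $(\bx,\by)$ uniformly, and then draw $(X,Y)$ uniformly from $P_\bx\times Q_\by$. Every ridge function $g$ with $|g|\le M$ on $B_1^{4d}$ satisfies
\[
\abs{\Exp\pcc{(-1)^{\inner{\bx,\by}}g(X,Y)}}\le576\,d^2\,2^{-k/2}M.
\]
\end{lemma}

\begin{proof}
Write the weight vector of $g$ as $(a\bth,a'\bth')$, with scalars $a,a'$ and unit vectors $\bth,\bth'\in\reals^{2d}$. Then $g(X,Y)=g(S\bth,T\bth')$, where $S\coloneqq\inner{\bth,X}$ and $T\coloneqq\inner{\bth',Y}$. Given $(\bx,\by)$, the variables $S$ and $T$ are independent. The density $\mu_\bx$ of $S$ depends only on $\bx$, and the density $\nu_\by$ of $T$ depends only on $\by$. Hence, with $n\coloneqq2^k$,
\begin{equation}\label{eq:integral}
\Exp\pcc{(-1)^{\inner{\bx,\by}}g(X,Y)}
=\frac1{n^2}\iint_{I\times I}g(s\bth,t\bth')\sum_{\bx,\by}(-1)^{\inner{\bx,\by}}\mu_\bx(s)\,\nu_\by(t)\;ds\,dt.
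\end{equation}
The matrix $H=((-1)^{\inner{\bx,\by}})_{\bx,\by}$ has orthogonal rows of length $\sqrt n$, so its operator norm is $\sqrt n$. By Lemma~\ref{lem:density}, the vectors $\bm\mu=(\mu_\bx(s))_\bx$ and $\bm\nu=(\nu_\by(t))_\by$ have length at most $K\sqrt n$. So for all $s,t$, the sum in Eq.~\eqref{eq:integral} satisfies
\[
|\bm\mu^\top H\bm\nu|\le\sqrt n\,\norm{\bm\mu}\,\norm{\bm\nu}\le K^2n^{3/2}.
\]
The square $I\times I$ has area $2$, and on it $(s\bth,t\bth')\in B_1^{4d}$. Thus Eq.~\eqref{eq:integral} is at most $2MK^2/\sqrt n=576\,d^2\,2^{-k/2}M$ in absolute value.
\end{proof}

\subsubsection{Step 3: From a single neuron to the network}

\begin{proof}[Proof of Thm.~\ref{thm:lb}]
On the unit ball, $|\inner{\bw_i,\bxi}+b_i|\le2C\sqrt d+C\le3C\sqrt d$. So $\Ncal-\frac12$ is a sum of $m+1$ ridge functions, one of them constant, each bounded there by
\[
M\coloneqq(C+1)\Big(1+\sup_{|t|\le3C\sqrt d}|\sigma(t)|\Big)=\Ocal\p{d^{\alpha/2}(C+1)^{1+\alpha}}.
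\]
Let $\chi\coloneqq1-2f_d$, which equals $(-1)^{\inner{\bx,\by}}$ on $Q_\bx\times Q_\by$. Since $\chi^2=1$,
\[
(f_d-\Ncal)^2=\p{\tfrac12\chi+\Ncal-\tfrac12}^2\ge\tfrac14+\chi\cdot\p{\Ncal-\tfrac12}.
\]
The distribution $\Ucal(\Acal_{4d})$ is the one in Lemma~\ref{lem:ridge}, with $k=d$ and $P_\bx=Q_\bx$. Applying the lemma to each of the $m+1$ terms gives
\[
\Exp\pcc{(f_d-\Ncal)^2}\ge\frac14-576\,d^2\,2^{-d/2}(m+1)M.
\]
Therefore $2m\ge m+1\ge\gamma\,2^{d/2}/(576\,d^2M)$.
\end{proof}

\section{Upper Bound}\label{sec:ub}

The upper bound and its construction are due to \citet[Thm.~4.1]{srv}. The network ignores the packing coordinates.

\begin{theorem}\label{thm:ub}
Let $\sigma$ satisfy Assumption~\ref{asm:ub}, and let $\varepsilon\in(0,1]$. For any choice of the points $\bz_{\bx,\by}$, there is a depth 3 $\sigma$-network $\Ncal'$, with width $\Ocal(d^2/\varepsilon)$ and weights $\poly(d,1/\varepsilon)$, such that $|\Ncal'-f_d|\le\varepsilon$ on $\Acal_{4d}$.
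\end{theorem}

The first hidden layer computes the products $x_iy_i$, and the second computes the parity of their sum. Both operations are univariate and Lipschitz, so Assumption~\ref{asm:ub} applies to them. The details are in Appendix~\ref{app:ub}.

\appendix

\section{Proofs}

\subsection{Proof of Thm.~\ref{thm:ub}}\label{app:ub}

Let $g_1(t)\coloneqq\min\{1,\max\{0,t-5\}\}$ and $g_2(t)\coloneqq\dist(t,2\mathbb Z)$. Both are $1$-Lipschitz with values in $[0,1]$. Assumption~\ref{asm:ub} gives depth 2 networks $h_1,h_2$, with width and weights $\Ocal(d/\varepsilon)$, such that
\[
|h_1-g_1|\le\frac{\varepsilon}{2d}\ \text{ on }[-8,8],\qquad |h_2-g_2|\le\frac\varepsilon2\ \text{ on }[-d-1,d+1].
\]
For an input $(\bz,\bp,\bq)$, put $t_i\coloneqq(p_i+q_i)/\eta$ and $s\coloneqq\sum_{i=1}^dh_1(t_i)$, and define $\Ncal'(\bz,\bp,\bq)\coloneqq h_2(s)$. After merging consecutive affine maps, this is a depth 3 network with width $\Ocal(d^2/\varepsilon)$ and weights $\poly(d,1/\varepsilon)$.

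On the cube indexed by $(\bx,\by)$ we have $t_i-3(x_i+y_i)\in[0,2]$. So $t_i\in[6,8]$ if $x_iy_i=1$, and $t_i\in[0,5]$ otherwise. In both cases $g_1(t_i)=x_iy_i$. Hence $|s-\inner{\bx,\by}|\le\varepsilon/2$, and in particular $|s|\le d+1$. Since $f_d=g_2(\inner{\bx,\by})$ on this cube,
\[
|\Ncal'-f_d|\le|h_2(s)-g_2(s)|+|g_2(s)-g_2(\inner{\bx,\by})|\le\varepsilon.\tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{prop:constants}}\label{app:constants}

Let $k\coloneqq\lfloor d/25\rfloor$. Split the pairs $(\bx,\by)$ into \emph{blocks} according to the last $d-k$ bits of both strings. Within a block, a pair is determined by its prefixes $\bx',\by'\in\{0,1\}^k$. We build a packing that is a product on each block.

\paragraph{The packing.}
Let $r\coloneqq0.8/\sqrt2$, and let $W$ be the hemisphere $\{\bu\in\reals^d:\norm{\bu}=r,\ \sum_iu_i\le0\}$. Treat the blocks one at a time. For the current block, draw fresh points $\bu_{\bx'},\bv_{\by'}$ independently and uniformly from $W$, and set $\bz_{\bx,\by}\coloneqq(\bu_{\bx'},\bv_{\by'})$, a point of norm $0.8$. We show that with positive probability all pairwise distances remain at least $0.4$.

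Fix $\bu^*,\bv^*\in W$, and let $\bu,\bv$ be independent and uniform on $W$. Put $s\coloneqq\inner{\bu,\bu^*}/r^2$ and $t\coloneqq\inner{\bv,\bv^*}/r^2$, so that $\norm{\bu-\bu^*}^2=0.64(1-s)$ and $\norm{\bv-\bv^*}^2=0.64(1-t)$. A coordinate of a uniform unit vector in $\reals^d$ has density $c_d(1-s^2)^{(d-3)/2}$, where $c_d=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt d/2$. Restricting to a hemisphere at most doubles the density. This gives two estimates.
\begin{itemize}
\item If $\norm{\bu-\bu^*}<0.4$, then $s>3/4$. This has probability at most $\sqrt d\,(7/16)^{(d-3)/2}$.
\item If $\norm{(\bu,\bv)-(\bu^*,\bv^*)}<0.4$, then $s+t>7/4$. This part of $[-1,1]^2$ has area less than $1$, and on it $\sqrt{(1-s^2)(1-t^2)}\le1-\frac{s^2+t^2}2<\frac{15}{64}$. So the probability is at most $d\,(15/64)^{d-3}$.
\end{itemize}
Apply the first estimate to the fewer than $4^k$ pairs of two new $\bu$'s or two new $\bv$'s. Apply the second to the at most $4^{k+d}$ pairs of a new point $\bz$ and an old one. The probability that some distance falls below $0.4$ is at most
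\[
4^k\sqrt d\,(7/16)^{(d-3)/2}+4^{k+d}\,d\,(15/64)^{d-3}=\Ocal\p{d\,4^k(15/16)^d}.
\]
This tends to $0$, because $4^{1/25}<16/15$. For large $d$ we can therefore fix a successful outcome and move to the next block.

\paragraph{The geometry.}
For $\bu\in W$ and $\bc\in[0,\eta]^d$, the condition $\sum_iu_i\le0$ gives $\inner{\bu,\bc}\le\eta\norm{\bu}_1/2\le r/24$. So every point of $(\bu,3\eta\bx)+[0,\eta]^{2d}$ has squared norm at most $r^2+\frac r{12}+\frac1{144}+\frac19<\frac12$. Each cube of $\Acal_{4d}$ is thus a product of two cells, and lies in the unit ball. Distinct cubes are at distance at least $0.4-\sqrt2/12>1/4$, so $f_d$ is $4$-Lipschitz on $\Acal_{4d}$.

\paragraph{The two bounds.}
Within a block, the cubes have the form $P_{\bx'}\times Q_{\by'}$, and $\chi=1-2f_d$ equals $(-1)^{\inner{\bx',\by'}}$ up to a fixed sign. Applying Lemma~\ref{lem:ridge} to each block and averaging gives $|\Exp[\chi g]|\le576\,d^2\,2^{-k/2}M$ for every ridge function $g$ bounded by $M$ on the unit ball. Step 3 now gives the lower bound with $2^{k/2}=\Omega(2^{d/50})$ in place of $2^{d/2}$. The upper bound is Thm.~\ref{thm:ub}, which holds for every packing. \qed

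\end{document}
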